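# When Is Entropy-Regularized RL the Only Route to Generative Flow Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative flow network (GFlowNet) with a fixed backward policy is the optimal policy of an entropy-regularized Markov decision process. We study the converse: which reinforcement learning (RL) problems sample in proportion to every reward? Suppose that generation may stop at any state. We prove that every such problem yields the policy of the known entropic reduction if and only if the graph avoids two small subgraphs. On graded graphs of this kind, including the hypergrid, the conclusion is stable and needs no convexity or continuity. Any scale-free scalar value recursion with sampling error $\varepsilon$ follows one fixed backward policy up to $O(\Delta\varepsilon)$ per step, where $\Delta$ is the in-degree. The factor $\Delta$ is optimal. For fixed-length sequences generated in any order, uniqueness fails. Every continuous, positive rule for choosing the next position from the conditional marginals is the unique optimum of a convex regularized decision process.

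## 1 INTRODUCTION

A GFlowNet (Bengio et al., 2021, 2023) builds an object along a path in a directed acyclic graph (DAG), and should return it with probability proportional to its reward. Tiapkin et al. (2024) turned this task into RL on any DAG. Their construction uses the logarithm of the reward, Shannon entropy at the matching temperature, and edge rewards given by a fixed backward policy.

They observed that changing the temperature alone biases the sampler. They also named the fixed backward policy as a limitation, since learning it often helps (Malkin et al., 2022). RL offers many other regularizers and Bellman operators. Perhaps one of them samples correctly while adapting its paths to the reward, which would bring learned backward policies inside ordinary RL.

*We show that on a large class of graphs this is impossible, even approximately, and we identify structures that make it possible on others.*

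Our contributions are as follows.

- On every DAG, an exact reduction to regularized RL must use logarithmic terminal rewards, and its least total regularization cost must be Shannon's (Proposition 1).
- When generation may stop anywhere, we characterize the graphs on which the entropic reduction is unique (Theorem 1).
- We prove a stable converse for general scalar value recursions, with optimal dependence on the in-degree (Theorem 2 and Proposition 2).
- We show that reward-dependent generation orders for sequences do arise from a single regularized RL problem (Theorem 3).

## 2 BACKGROUND

### 2.1 Generative Flow Networks

Let $\mathcal G$ be a finite DAG in which every state is reachable from $s_0$. Its terminal states form a set $\mathcal X$ with $|\mathcal X|\ge2$. A reward is a function $R\ge0$ on $\mathcal X$, and $Z=\sum_xR(x)$.

For a Markov policy $\pi$, let $\rho(s)$ be the probability of visiting $s$, and let $d$ be the law of the terminal state. The *induced backward policy* is
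$$b(s|t)=\rho(s)\pi(t|s)/\rho(t),$$
defined arbitrarily when $\rho(t)=0$. Drawing $x\sim d$ and following $b$ back to $s_0$ reproduces the trajectory law of $\pi$. A subscript $R$ indicates dependence on the reward.

**Flows.** A backward policy $P_B(\cdot|t)$ is a distribution on the parents of each $t\ne s_0$. Together with $R$, it determines a flow and a forward policy:
$$F(x)=R(x),\qquad F(s)=\sum_tP_B(s|t)F(t),\qquad P_F(t|s)=\frac{P_B(s|t)F(t)}{F(s)}.\tag{1}$$
This policy has $d=R/Z$, $\rho=F/Z$ and $b=P_B$ (Bengio et al., 2023).

**Classes of graphs.** We call $\mathcal G$ *stoppable* if each nonterminal state $s$ has a terminal child $s^\top$ with no other parent, and there are no other terminal states. On such graphs, "state" means nonterminal state. We write $R(s)$ for $R(s^\top)$ and $\mathrm{ch}(s)$ for the nonterminal children of $s$.

A stoppable DAG is *graded* if its states form layers $S_0=\{s_0\},S_1,\dots,S_H$ and every edge between states goes from one layer to the next. Two subgraphs on nonterminal states will matter.

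- A *triangle* consists of edges $s\to a$, $a\to a'$ and $s\to a'$.
- A *butterfly* consists of two states and two common children.

Graded graphs have no triangles.

### 2.2 Regularized Reinforcement Learning

We use the regularized decision processes of Geist et al. (2019). A *reduction* consists of

- a continuous convex function $\Omega_s$ on the probability simplex over the children of each nonterminal $s$, and
- a continuous function $g_x:(0,\infty)\to\mathbb R$ for each $x\in\mathcal X$.

These may depend on the whole graph, but not on $R$. The agent maximizes
$$\mathbb E_\pi\Big[g_x(R(x))-\sum_{s\text{ visited, nonterminal}}\Omega_s(\pi(\cdot|s))\Big].$$
Edge rewards are included as linear terms of $\Omega_s$. The optimal values satisfy $V(x)=g_x(R(x))$ and
$$V(s)=\Omega_s^*\big((V(t))_t\big),\qquad \Omega_s^*(v)=\max_\pi\{\langle\pi,v\rangle-\Omega_s(\pi)\}.\tag{2}$$

The reduction is *exact* if, for every positive $R$, every optimal policy has $d=R/Z$. Theorem 1 of Tiapkin et al. (2024) states that the *Shannon reduction*
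$$g_x=\log,\qquad\Omega_s(\pi)=\sum_t\pi_t\log\frac{\pi_t}{P_B(s|t)}\tag{3}$$
has the optimal policy (1), with $V=\log F$.

**Equivalence.** Optimal policies are unchanged if the objective is multiplied by a positive constant. They are also unchanged by potential shaping (Ng et al., 1999), which adds $c(x)$ to $g_x$ and $\sum_t\pi_tc(t)-c(s)$ to $\Omega_s$. Shaping replaces $V$ by $V+c$. Reductions related by these two operations are *equivalent*.

## 3 REPRESENTATION OF RL SAMPLERS AS GFLOWNETS

### 3.1 Prior Work

Related entropic reductions were obtained by Deleu et al. (2024) and Mohammadpour et al. (2024), and extended to graphs with cycles by Morozov et al. (2025). He et al. (2024) connect flows to policy evaluation. Gritsaev et al. (2025) train the backward policy with a second objective. Brunswic (2026) and Hu et al. (2026) analyze the convergence of balance training. These works study given formulations. We know of no converse that ranges over formulations.

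Uniqueness results for entropy and logit choice have a long history (Faddeev, 1956; Luce, 1959; Fudenberg and Strzalecki, 2015; Pitis, 2026). They start from axioms on the entropy functional or on the agent's choices. Here only the terminal law is prescribed. When paths merge, that law does not determine the choices at intermediate states.

We borrow two classical ideas. The first is that choice probabilities are derivatives of a value function, as in extreme value models (McFadden, 1978; Daly and Bierlaire, 2006). The second is to combine separability with homogeneity in a functional equation (Aczél, 1966).

### 3.2 Classification of Exact Reductions

Part of (3) is forced on every graph.

**Proposition 1.** *For any exact reduction on any DAG, there are $\lambda>0$ and constants $c_x,c$ such that*
$$g_x(r)=\lambda\log r+c_x,\qquad V(s_0)=\lambda\log Z+c.$$
*The least expected regularization cost of a policy with positive terminal law $d$ is $\lambda\sum_xd(x)\log d(x)+\sum_xc_xd(x)-c$.*

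Whether the individual regularizers are also forced depends on the graph.

**Theorem 1.** *Let $\mathcal G$ be stoppable.*

*(a) Suppose that $\mathcal G$ has no triangle and no butterfly. For every exact reduction there is one backward policy $P_B$ such that the optimal policy is (1) for all positive $R$. Up to equivalence, $\Omega_s$ agrees with (3) at every distribution that is optimal at $s$ for some $R$. If $\mathcal G$ is also graded, the reduction is equivalent to (3).*

*(b) If $\mathcal G$ has a triangle or a butterfly, it has an exact reduction whose induced backward policy depends on $R$.*

*(c) Suppose that $\mathcal G$ is graded, possibly with butterflies. If every $\Omega_s$ in an exact reduction is a permutation-invariant function plus a linear one, then the reduction is equivalent to (3).*

All proofs are in Appendix A.

**Intuition.** The parents of $t$ must together send it the right amount of flow. If one parent changes its share, another has to compensate. A regularized policy reacts only to differences of values, so two parents can coordinate only if they both see two common values. Triangles and butterflies are the two ways in which this can happen.

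**Remark 1.** Part (c) covers Tsallis entropies and all other symmetric regularizers, with arbitrary edge rewards and state-dependent temperatures. It also covers discounting, which on a graded graph multiplies $\Omega_s$ and $g_x$ by powers of the discount factor. No such modification is exact unless it is equivalent to (3).

### 3.3 Approximate Samplers and General Backups

An exact functional equation can be fragile, and some RL operators do not come from a regularizer. We therefore allow both sampling error and general backups, in the spirit of Littman and Szepesvári (1996).

A *value scheme* on a stoppable DAG consists of arbitrary maps $B_s$ and $\Pi_s$, chosen independently of the reward. For every $R\ge0$ they define
$$V_R(s)=B_s\big(R(s),(V_R(t))_{t\in\mathrm{ch}(s)}\big),\qquad \pi_R(\cdot|s)=\Pi_s\big(R(s),(V_R(t))_{t\in\mathrm{ch}(s)}\big).$$
Let $\mathbf 1_s$ be the reward equal to one at $s$ and zero elsewhere. The scheme is

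- *$\varepsilon$-accurate* if $\mathrm{TV}(d_R,R/Z)\le\varepsilon$ for every nonzero $R\ge0$;
- *scalar* if every value attained at $s$ is also attained under a reward $r\mathbf 1_s$ with $r\ge0$;
- *scale-free* if, for each $t$, the trajectory law under $r\mathbf 1_t$ is the same for all $r>0$.

The scalar condition says that every future is worth as much as some immediate reward. The last two conditions hold for (2), with any positive discount factor, provided that $g_x$ is onto $\mathbb R$, $g_x(0)=-\infty$, and ties are broken consistently. They also hold for the Boltzmann and mellowmax backups (Asadi and Littman, 2017), with logarithmic rewards and softmax policies.

**Theorem 2.** *Let $\mathcal G$ be stoppable, graded and free of butterflies, with in-degree at most $\Delta$. For every scalar, scale-free, $\varepsilon$-accurate value scheme there is one backward policy $P_B$ such that, for all nonzero $R$ and all $h\ge1$,*
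$$\sum_{t\in S_h}\rho_R(t)\,\mathrm{TV}\big(b_R(\cdot|t),P_B(\cdot|t)\big)\le71\,\Delta\varepsilon.\tag{4}$$
*Consequently, its trajectory law is within total variation $71H\Delta\varepsilon$ of that of the entropy-regularized policy (1).*

*Without the scale-free condition, (4) holds with $P_B(\cdot|t)$ replaced by a distribution that depends on $R$ only through $V_R(t)$.*

The bound (4) does not involve the horizon or the number of states. The proof replaces the future of each state by an immediate reward of equal value. It then tests each backup on a reward supported on one state and its children.

**Proposition 2.** *For every $\Delta=2^k$ with $k\ge1$, there are a graph and a scheme satisfying the hypotheses of Theorem 2 with $H=2$ and $\varepsilon=1/\Delta$, such that for every $P_B$ the left side of (4) is at least $1/8$ for some $R$ and $h$.*

**Remark 2.** Grading cannot be dropped from Theorem 2. Take the edges $s_0\to a\to a'\to t$ and $s_0\to t$, and run (1) with uniform $P_B$. When $F(a)=F(t)/2$, the root can infer that $R(a)=R(a')=0$. Both of its moves then lead surely to $t$, so it can choose between them according to $R(s_0)$ without any sampling error.

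### 3.4 Learnable Backward Policy

One might try to escape Theorem 2 with vector values, distributional values or tree search. On lattices this helps only in a limited way. Let $D(s)$ be the set of states reachable from $s$, including $s$. Call a family $(\pi_R)$ *forward-looking* if $\pi_R(\cdot|s)$ depends only on the restriction of $R$ to $D(s)$.

**Proposition 3.** *Let $\mathcal G$ be stoppable, and suppose that $D(s)\cap D(s')=D(t)$ whenever $s\neq s'$ are parents of $t$. A family with $d_R=R/Z$ for all positive $R$ is forward-looking if and only if each $b_R(\cdot|t)$ depends only on the restriction of $R$ to $D(t)$.*

## 4 STANDARD ENVIRONMENTS

### 4.1 Hypergrid Environment

The hypergrid is stoppable and graded. A common child of two states must be their coordinatewise maximum, so there are no butterflies and Proposition 3 applies. For exact samplers we obtain the following correspondence.

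| Class of methods | What the backward policy at $t$ may depend on |
|---|---|
| Regularized RL, or any scalar scale-free scheme | Nothing about $R$ |
| Any scalar scheme | The value at $t$ |
| Any forward-looking method | Rewards at states reachable from $t$ |

Every row is attained by running (1) with a backward policy of the stated kind, taking $F(t)$ as the value. In no row can the backward policy prefer a parent because of that parent's reward.

For a concrete consequence, let $t=e_1+e_2$ and $R_i=\mathbf 1_{e_i}+\mathbf 1_t$ for $i=1,2$. A GFlowNet whose backward policy is adapted to $R_i$ never visits the unrewarded parent of $t$. But any fixed $P_B$ has $P_B(e_i|t)\le1/2$ for some $i$. By (4), every scalar, scale-free, $\varepsilon$-accurate scheme visits the unrewarded parent with probability at least $1/4-72\Delta\varepsilon$ under one of these two rewards.

Theorems 1(a) and 2 also cover the structure-learning graph of Deleu et al. (2022), whose states are edge sets grown one element at a time.

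### 4.2 Non-Autoregressive Sequence Generation

Now let states be partial assignments of $n$ positions over a finite alphabet. The action $(i,a)$ writes the symbol $a$ in the empty position $i$. Only complete sequences are terminal, so the graph is not stoppable.

Let $Z(s)$ be the total reward of the completions of $s$. Let $p=(p_i)$ list the marginals of the empty positions when a completion is drawn proportionally to $R$. Call a reduction *exact from every state* if, from every start $s$ and for every positive $R$, its optimal policies sample completions proportionally to $R$.

**Theorem 3.** *If a reduction is exact from every state, then every policy that is optimal from $s$ has the form $\pi(i,a|s)=w_i\,p_i(a)$, for some distribution $w$ on the empty positions.*

*Conversely, for each nonterminal $s$ let $w^s$ be any continuous map from lists of marginals to strictly positive distributions on the empty positions. There is a reduction, exact from every state, whose unique optimal policy for every positive $R$ is*
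$$\pi(i,a|s)=w^s_i(p)\,p_i(a).$$

For example, $w_i(p)\propto\exp(-\beta\mathcal H(p_i))$, with $\mathcal H$ the entropy, tends to fill the most certain positions first. Such rules are used in masked generative models (Chang et al., 2022; Kim et al., 2025). Their correctness under exact marginals is the chain rule. The new point is that each is the unique optimum of one convex regularized problem, specified before the reward is known.

The induced backward policy does depend on $R$. For $n=2$, given the output, position $i$ was filled first with probability $w^{s_0}_i(p)$. Gritsaev et al. (2026) report that generation order strongly affects GFlowNet training, which makes this freedom relevant in practice.

## 5 CONCLUSION

On stoppable graphs without triangles or butterflies, every exact regularized RL sampler is a GFlowNet with a fixed backward policy. On graded graphs this remains approximately true for approximate scalar, scale-free schemes. The limitation noted by Tiapkin et al. (2024) therefore belongs to this whole class of methods. Triangles, butterflies and fixed-length any-order generation each allow it to be lifted.

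Our results concern the solutions of RL problems and say nothing about training speed. For general graphs without stop actions we have only Proposition 1, and a full classification remains open. We also do not know whether the factor $H$ in the trajectory bound is optimal, or how Theorem 2 changes if accuracy is required only for rewards of bounded dynamic range.

## A MISSING PROOFS

We use twice that a closed convex function whose domain is a simplex is continuous on it (Rockafellar, 1970, Theorem 10.2). Throughout, "homogeneous" means positively homogeneous of degree one.

### A.1 Proof of Proposition 1

Let $C(\pi)$ be the expected regularization cost of $\pi$, and put
$$W(u)=\max_\pi\{\langle d^\pi,u\rangle-C(\pi)\},\qquad u\in\mathbb R^{\mathcal X}.$$
This function is convex. By Danskin's theorem, its subdifferential is the convex hull of the optimal terminal laws.

Each $g_x$ is injective. Otherwise two rewards that differ only at $x$ would define the same RL problem but different targets. Hence $g_x$ is a homeomorphism onto an open interval $I_x$. Write its inverse as $\exp k_x$.

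Adding a constant $a$ to all coordinates of $u$ preserves the optimal policies. So whenever $u$ and $u+a\mathbf 1$ both lie in $\prod_xI_x$, exactness gives
$$k_x(u_x+a)-k_x(u_x)=k_y(u_y+a)-k_y(u_y)\qquad(x\ne y).$$
The variables $u_x$ and $u_y$ vary independently. Thus, for small $a$, these increments depend only on $a$. The continuous functions $k_x$ are therefore affine with a common nonzero slope $1/\lambda$. This gives $g_x(r)=\lambda\log r+c_x$ and $I_x=\mathbb R$.

Exactness now says that $\nabla W(u)$ is the softmax of $((u_x-c_x)/\lambda)_x$. Integrating,
$$W(u)=\lambda\log\sum_xe^{(u_x-c_x)/\lambda}+c,$$
and convexity forces $\lambda>0$.

Finally, take $R=d$ and $u=g(R)$, so that $W(u)=c$. Every policy with terminal law $d$ has $C(\pi)\ge\langle d,u\rangle-c$, and an optimal policy attains equality. ∎

### A.2 Proof of Theorem 1

In (a) and (c), Proposition 1 lets us assume that $g=\log$ and $V(s_0)=\log Z$. Set $F=e^V$ and
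$$G_s(z)=\exp\Omega_s^*(\log z)=\max_\pi e^{-\Omega_s(\pi)}\prod_jz_j^{\pi_j}.$$
Each $G_s$ is continuous, nondecreasing and homogeneous, and
$$F(s)=G_s\big(R(s),(F(t))_{t\in\mathrm{ch}(s)}\big),\qquad F(s_0)=Z.\tag{5}$$

**Part (a).** Put $N[s]=\{s\}\cup\mathrm{ch}(s)$. If $N[s]$ and $N[s']$ share two states, then either both are common children, or one of them is $s$ or $s'$. These cases give a butterfly and a triangle, respectively. So $|N[s]\cap N[s']|\le1$ for all $s\neq s'$.

*Step 1: flows as coordinates.* Increasing $R(s)$ alone leaves the flows of its children unchanged. It must strictly increase $F(s)$, since otherwise no flow would change although $Z$ does. Hence $R(s)$ is determined by the flows on $N[s]$:
$$R(s)=\varphi_s(F|_{N[s]}).$$
In particular, the continuous map $R\mapsto F$ is injective on the positive orthant. By invariance of domain, it is a homeomorphism onto an open connected set $\mathcal C$. This set is a cone, each $\varphi_s$ is continuous and homogeneous, and (5) gives
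$$\sum_s\varphi_s(F|_{N[s]})=F(s_0)\qquad(F\in\mathcal C).\tag{6}$$

*Step 2: linearity.* Work in an open box inside $\mathcal C$, and fix distinct $a,a'\in N[s]$. Take a mixed second difference of (6) in the coordinates $F(a)$ and $F(a')$. Every term other than $\varphi_s$ depends on at most one of them and so vanishes. All mixed differences of $\varphi_s$ therefore vanish, and on the box
$$\varphi_s=\sum_{a\in N[s]}k_a(F(a))$$
with continuous functions $k_a$.

By homogeneity, $k_a(cy)-ck_a(y)$ is locally independent of $y$ for $c$ near one. Differentiating in the sense of distributions gives $k_a'(cy)=k_a'(y)$, so $k_a'$ is locally constant. Thus $\varphi_s$ is locally affine. Since $\mathcal C$ is connected and $\varphi_s$ is homogeneous, it is linear:
$$R(s)=\alpha_sF(s)-\sum_{t\in\mathrm{ch}(s)}\beta_{st}F(t).$$
Step 1 gives $\alpha_s>0$. The inputs of $G_s$ that arise from positive rewards form an open set, because they are the image of $\mathcal C$ under a surjective linear map. On this set $G_s$ is linear, and monotonicity gives $\beta_{st}\ge0$.

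*Step 3: the backward policy.* Comparing coefficients in (6) gives $\alpha_{s_0}=1$ and $\sum_s\beta_{st}=\alpha_t$ for $t\ne s_0$. Hence $P_B(s|t)=\beta_{st}/\alpha_t$ is a backward policy. After shaping by $c(s)=\log\alpha_s$, the flows satisfy (1).

An optimal policy visits every state, so at each $s$ it is the gradient of $\Omega_s^*$. This gradient is the policy $\pi$ in (1). Finally, (2) gives
$$\Omega_s(\pi)=\sum_t\pi_t\log\frac{F(t)}{F(s)}=\sum_t\pi_t\log\frac{\pi_t}{P_B(s|t)},$$
where the sums include $s^\top$. The claim for graded graphs is proved next.

**Part (c), and the graded case of (a).** With the convention $0^0=1$, the formula for $G_s$ extends continuously to $z\ge0$. Indeed, when some coordinates of $z$ tend to zero, a convergent sequence of maximizers either has value tending to zero or has its limit on the face of the remaining coordinates. So (5) holds for all $R\ge0$.

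Shape so that $G_s(1,0,\dots,0)=1$ for every $s$. At the root this already holds, by taking $R=\mathbf 1_{s_0}$.

Let $R$ be supported on $S_h\cup S_{h+1}$, so that $F=R$ on $S_{h+1}$. Replace $R$ by the reward equal to $F$ on $S_h$ and zero elsewhere. This preserves the flows on $S_h$, and hence $F(s_0)$. The two rewards therefore have the same total:
$$\sum_{s\in S_h}G_s\big(R(s),(R(t))_{t\in\mathrm{ch}(s)}\big)=\sum_{s\in S_h}R(s)+\sum_{t\in S_{h+1}}R(t).\tag{7}$$
Define $P_B(s|t)=G_s(e_t)>0$, where $e_t$ is a coordinate vector. By (7) with $R=\mathbf 1_t$, this is a backward policy. We show that $G_s$ equals
$$L_s(r,z)=r+\sum_tP_B(s|t)z_t.$$
The functions $L_s$ also satisfy (7), and $G_s=L_s$ on the coordinate axes.

Take $R$ supported on $N[s]$. If there are no butterflies, every other state of the layer has at most one nonzero input. Then (7) gives $G_s=L_s$.

In case (c), we prove by induction on $k$ that $G_s=L_s$ on inputs with at most $k$ nonzero entries, for all $s$. Take $R$ supported on $s$ and $k-1$ of its children. Every other state of the layer has at most $k-1$ nonzero inputs, so (7) gives $G_s=L_s$ on these $k$ coordinates. By conjugacy, $\Omega_s(\pi)-\sum_j\pi_j\log\pi_j$ is affine on the corresponding face of the simplex. By symmetry, it is affine on every face with $k$ vertices. Its vertex values are $-\log G_s(e_j)$, which completes the induction.

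In both cases, conjugating $G_s=L_s$ gives (3).

**Part (b).** Call $G$ *admissible* if it is smooth, nondecreasing, homogeneous and bounded between positive multiples of $\max_jz_j$, and if $v\mapsto\log G(e^v)$ is convex. The conjugate of this last function is then finite exactly on the simplex, so it is a valid regularizer. Positive sums and compositions of admissible functions are admissible in the variables that they involve.

Choose distinct $s,s'$ and distinct $a,a'\in N[s]\cap N[s']$. We may label them so that $a,a'\in\mathrm{ch}(s)$, the state $a$ is not reachable from $a'$, and one of the following holds:

- $a,a'\in\mathrm{ch}(s')$, in the case of a butterfly;
- $s'=a$, in the case of a triangle.

Let $P$ be the uniform backward policy. Fix a nonzero smooth function $k$ supported in $(2,3)$, and put $\psi(y,z)=z\,k(y/z)$. For small $\eta>0$, define flows by
$$F(u)=R(u)+\sum_{t\in\mathrm{ch}(u)}P(u|t)F(t)+\eta\,(\mathbf 1\{u=s\}-\mathbf 1\{u=s'\})\,\psi(F(a),F(a')).\tag{8}$$

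For $\alpha,\beta>0$, the function $w\mapsto\log(\alpha e^w+\beta)$ has slope in $(0,1)$ and positive second derivative. Both properties survive a $C^2$-small perturbation on a compact interval. Hence $\alpha y+\beta z\pm\eta\psi(y,z)$ is admissible for small $\eta$. This covers every explicit equation in (8).

For a triangle, the equation at $a$ is implicit. Put $y=R(a)+\sum_{t\in\mathrm{ch}(a)\setminus\{a'\}}P(a|t)F(t)$. The unique solution is
$$F(a)=F(a')\,\theta\big(y/F(a')+P(a|a')\big),$$
where $\theta$ is the inverse of $w\mapsto w+\eta k(w)$. This is a $C^2$-small perturbation of $y+P(a|a')F(a')$, confined to $y/F(a')\in[1,3]$. It is admissible for the same reason.

Thus (8) is the Bellman recursion of a reduction with $g=\log$. Summing (8) over $u$ cancels the perturbations and gives $F(s_0)=Z$. Optimal terminal laws are subgradients of $\log Z$ with respect to $\log R$, so the reduction is exact.

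At $u=s$ and $u=a'$, the stopping probability is $R(u)/F(u)$. Exactness then gives $\rho(u)=F(u)/Z$, and so
$$b_R(s|a')=P(s|a')+\eta\big(k(w)-wk'(w)\big),\qquad w=F(a)/F(a').$$
When almost all the reward is at $a'$, we have $w<2$. Increasing $R(a)$ sends $w$ continuously to infinity. The function $k(w)-wk'(w)$ vanishes outside $(2,3)$ but not identically, so $b_R$ depends on $R$. ∎

### A.3 Proof of Theorem 2

Assume $\varepsilon\le1/20$, since otherwise the bounds are trivial.

For each value $v$ attained at $s$, choose $m_s(v)\ge0$ such that the reward $m_s(v)\mathbf 1_s$ produces $v$ at $s$. Choose $m_s(v)=0$ for the value produced by $R=0$. Define
$$F_R(s)=m_s(V_R(s)),\qquad f_R(s,t)=F_R(s)\pi_R(t|s),\qquad \phi_R(s,t)=Z\rho_R(s)\pi_R(t|s).$$
Here $\phi_R$ is the true edge flow. The quantity $f_R(s,t)$ depends only on the *inputs at $s$*, namely $R(s)$ and the values of its children.

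**Step 1: values measure flow.** We claim that, for $h\ge1$,
$$\sum_{s\in S_h}|Z\rho_R(s)-F_R(s)|\le12\varepsilon Z.\tag{9}$$
This is trivial for $R=0$. Otherwise, let $R'$ equal $R$ on the layers before $h$, equal $F_R$ on $S_h$, and vanish on later layers. Let $Z'$ be its total. The rewards $R$ and $R'$ give the same values up to layer $h$, and the same policies before layer $h$.

Let $M$ and $M'$ be their totals outside $s_0$. Neither depends on $R(s_0)$, and $M=0$ implies $M'=0$. If $M>0$, temporarily set the root reward to $M$ in both. The common probability of stopping at the root is then within $\varepsilon$ of both $1/2$ and $M/(M+M')$. Hence $|M-M'|\le4\varepsilon(M+M')$. For the original root reward, this gives
$$|Z-Z'|=|M-M'|\le\frac{8\varepsilon M}{1-4\varepsilon}\le10\varepsilon Z.$$
In particular, $Z'>0$.

Let $\mu$ be the law of the last state visited within layers $0,\dots,h$. It is the same under $R$ and $R'$, and it equals $\rho_R$ on $S_h$. On these layers $\mu\ge d_{R'}$, so
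$$\mathrm{TV}(\mu,R'/Z')=\sum(R'/Z'-\mu)_+\le\sum(R'/Z'-d_{R'})_+\le\varepsilon.$$
Therefore $\|Z\mu-R'\|_1\le2\varepsilon Z+|Z-Z'|\le12\varepsilon Z$, which proves (9).

Inequality (4) is trivial on $S_1$, where each state has one parent. From now on, fix $h\ge1$, and let $s$ range over $S_h$ and $t$ over $S_{h+1}$. Since $\sum_s\phi_R(s,t)=Z\rho_R(t)$, applying (9) to both layers gives
$$\sum_{s,t}|\phi_R(s,t)-f_R(s,t)|\le12\varepsilon Z,\qquad\sum_t\Big|\sum_sf_R(s,t)-F_R(t)\Big|\le24\varepsilon Z.\tag{10}$$

**Step 2: one rewarded state.** Let $P_B(\cdot|t)$ be the induced backward policy at $t$ under $r\mathbf 1_t$. It does not depend on $r>0$, because the scheme is scale-free.

Fix a nonzero $R$, write $F=F_R$, and put $R^t=F(t)\mathbf 1_t$. If $F(t)>0$, then $\rho_{R^t}(t)\ge1-\varepsilon$ and
$$\phi_{R^t}(s,t)=F(t)\rho_{R^t}(t)P_B(s|t).$$
The first bound in (10) therefore gives
$$\sum_s|f_{R^t}(s,t)-P_B(s|t)F(t)|\le13\varepsilon F(t).\tag{11}$$
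If $F(t)=0$, both sides vanish.

**Step 3: one state and its children.** For each $s$, put
$$R^s=R(s)\mathbf 1_s+\sum_{t\in\mathrm{ch}(s)}F(t)\mathbf 1_t,$$
and let $Z_s$ be its total. The inputs at $s$ are the same under $R^s$ and $R$.

Let $t\in\mathrm{ch}(s)$, and let $s'$ be another parent of $t$. There are no butterflies, so $t$ is the only child that $s'$ shares with $s$. The inputs at $s'$ are therefore the same under $R^s$ and $R^t$. It follows that
$$f_R(s,t)-f_{R^t}(s,t)=\sum_{u}f_{R^s}(u,t)-\sum_uf_{R^t}(u,t),$$
where $u$ runs over the parents of $t$.

Both sums on the right are close to $F(t)$. For the first, apply (10) to $R^s$ and use $F_{R^s}(t)=F(t)$. For the second, apply (11). We obtain
$$\sum_{t\in\mathrm{ch}(s)}|f_R(s,t)-f_{R^t}(s,t)|\le37\varepsilon Z_s.\tag{12}$$

**Step 4: summation.** By (9), $\sum_tF(t)\le1.6Z$. Each $t$ has at most $\Delta$ parents, so
$$\sum_sZ_s\le Z+1.6\Delta Z\le2.6\Delta Z.$$
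Combining (10), (12), (11) and (9), in this order, gives
$$\sum_{s,t}|\phi_R(s,t)-P_B(s|t)Z\rho_R(t)|\le(12+37\cdot2.6\Delta+13\cdot1.6+12)\varepsilon Z\le141\Delta\varepsilon Z.$$
Dividing by $2Z$ proves (4) on $S_{h+1}$.

For the trajectory bound, couple the two terminal states and then the successive backward steps. The first coupling fails with probability at most $\varepsilon$. By (4), the probability of a first failure at any given layer $2,\dots,H$ is at most $71\Delta\varepsilon$. The total is at most $71H\Delta\varepsilon$.

The scale-free condition was used only to define $P_B$. Without it, use the induced backward policy at $t$ under $F(t)\mathbf 1_t$, or any fixed distribution if $F(t)=0$. This is a function of $V_R(t)$, and the proof is unchanged. ∎

### A.4 Proof of Proposition 2

Put $q=\Delta$. Let $S_2=\mathbb F_q^2$, and let $S_1$ be the set of lines $y=mx+c$ in this plane. Join the root to every line, and each line to its points. Each point has $q$ parents, and two lines share at most one point.

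Give half of the slopes the sign $\sigma_m=1$ and the other half $\sigma_m=-1$. For a line $\ell$ of slope $m$ and a point $t\in\ell$, set
$$f(\ell,t)=\frac1q\Big(R(t)+\frac{\sigma_m}{q}\sum_{t'\in\ell}\min\{R(t),R(t')\}\Big)\ge0.$$
Define
$$V(t)=R(t),\qquad V(\ell)=R(\ell)+\sum_{t\in\ell}f(\ell,t),\qquad V(s_0)=R(s_0)+\sum_\ell V(\ell).$$
Each state chooses among its actions in proportion to these summands, and stops if its value is zero. The scheme is scalar and scale-free. Its terminal law is proportional to $\widehat R$, where $\widehat R(t)=\sum_{\ell\ni t}f(\ell,t)$ on $S_2$ and $\widehat R=R$ elsewhere.

Let $A_m$ be the operator that averages along lines of slope $m$, and let $J$ average over the whole plane. For $m\ne m'$ we have $A_mA_{m'}=J$, so the operators $A_m-J$ are mutually orthogonal projections. Since $\sum_m\sigma_m=0$, the operator $T=\sum_m\sigma_mA_m$ has norm at most one on $\ell^2$.

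If $R$ equals $\mathbf 1_U$ on $S_2$, the Cauchy–Schwarz inequality gives
$$\|\widehat R-R\|_1=q^{-1}\sum_{t\in U}|(T\mathbf 1_U)(t)|\le|U|/q.$$
For general $R$, use $\min\{a,a'\}=\int_0^\infty\mathbf 1\{a>u\}\mathbf 1\{a'>u\}\,du$ and integrate over level sets. This gives $\|\widehat R-R\|_1\le Z/q$. Hence $\mathrm{TV}(d_R,R/Z)\le\|\widehat R-R\|_1/Z\le1/q$.

Under $R=\mathbf 1_t$, the point $t$ is visited surely and $b_R(\ell|t)=(1+\sigma_m/q)/q$. Under $R=\mathbf 1_{S_2}$, the visited point is uniform and $b_R(\ell|t)=(1+\sigma_m)/q$. These two backward distributions are at distance $(1-1/q)/2\ge1/4$. So any $P_B$ is either at distance at least $1/8$ from the first at some $t$, or at distance at least $1/8$ from the second at every $t$. ∎

### A.5 Proof of Proposition 3

Suppose that the family is forward-looking. Exactness gives $Z\rho(s)=R(s)/\pi(s^\top|s)$. So $Z\rho(s)$ and the edge flows $\phi(s,t)=Z\rho(s)\pi(t|s)$ depend only on rewards in $D(s)$. Flow conservation gives
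$$\phi(s,t)=Z\rho(t)-\sum_{s'\ne s}\phi(s',t).$$
Let $u\notin D(t)$. If $u\notin D(s)$, the left side does not depend on $R(u)$. If $u\in D(s)$, then $u\notin D(s')$ for every other parent $s'$ of $t$, so the right side does not depend on $R(u)$. Hence $b_R(s|t)=\phi(s,t)/(Z\rho(t))$ depends only on rewards in $D(t)$.

Conversely, the flow $F=Z\rho$ and the policy $\pi_R$ satisfy (1) with $P_B=b_R$. By backward induction, $F(s)$ and $\pi_R(\cdot|s)$ depend only on rewards in $D(s)$. ∎

### A.6 Proof of Theorem 3

Suppose that the reduction is exact from every state. A policy that is optimal from $s$ is optimal from every child that it visits. Conditioning on the first action gives, for each completion $x$ of $s$,
$$\frac{R(x)}{Z(s)}=\sum_i\pi(i,x_i|s)\,\frac{R(x)}{Z(s)\,p_i(x_i)}.$$
Thus $\sum_i\pi(i,x_i|s)/p_i(x_i)=1$ for all completions $x$. Varying one coordinate at a time shows that $\pi(i,a|s)/p_i(a)$ does not depend on $a$. This proves the first claim.

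For the converse, take $g=\log$. At a nonterminal state $s$, let $\Gamma$ be the compact set of distributions $\pi_{ia}=w_i^s(p')p'_i(a)$, where $p'$ ranges over all lists of marginals. With $\pi_i=\sum_a\pi_{ia}$, put
$$\omega(\pi)=\sum_{i,a}\pi_{ia}\log\frac{\pi_{ia}}{\pi_i}+\mathrm{dist}(\pi,\Gamma),$$
and let $\Omega_s$ be the convex envelope of this continuous function.

By Carathéodory's theorem and compactness, $\Omega_s(\pi)$ is the minimum of $\sum_j\alpha_j\omega(\pi^j)$ over convex combinations $\pi=\sum_j\alpha_j\pi^j$. So $\Omega_s$ is closed and finite on the simplex, and hence continuous. Moreover, $\langle\pi,v\rangle-\Omega_s(\pi)$ and $\langle\pi,v\rangle-\omega(\pi)$ have the same maximum, and the maximizers of the former are the convex combinations of the maximizers of the latter.

We prove $V(s)=\log Z(s)$ by backward induction. It holds at terminal states. If it holds at the children of $s$, their values are $v_{ia}=\log Z(s)+\log p_i(a)$, and
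$$\langle\pi,v\rangle-\omega(\pi)=\log Z(s)-\sum_{i:\,\pi_i>0}\pi_i\,\mathrm{KL}\big(\pi_{i\cdot}/\pi_i\,\big\|\,p_i\big)-\mathrm{dist}(\pi,\Gamma).$$
This is at most $\log Z(s)$. Equality requires $\pi\in\Gamma$, say with parameter $p'$. All weights $w_i^s(p')$ are positive, so equality also requires $p'=p$. The distribution $\pi_{ia}=w_i^s(p)p_i(a)$ attains equality and is therefore the unique maximizer. This completes the induction.

A second backward induction shows that, from $s$, this policy produces the completion $x$ with probability
$$\sum_iw_i^s(p)\,p_i(x_i)\,\frac{R(x)}{Z(s)\,p_i(x_i)}=\frac{R(x)}{Z(s)}.$$
The reduction is therefore exact from every state. ∎
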